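# Learning from Three Checkpoints of a Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacq et al. (2019) proved that two consecutive policies of soft policy iteration determine the learner's reward up to shaping. We remove the requirement that the policies be consecutive. In every finite Markov decision process, outside a null set of rewards and initial policies, any three policies of a run determine the reward up to shaping. The numbers of updates between them may be arbitrarily large, unequal and unknown. In finite-horizon problems, no run has to be excluded. The result is sharp in two ways: two policies can be explained by five inequivalent rewards on an open set of observations, even when exactly one policy is known to be missing, and the null set cannot be dropped in general. The proof combines the differential-algebraic method of Ax with the quadratic convergence of policy iteration.

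## 1. Introduction

Suppose that Nora is teaching herself a board game, and that her brother watches her play whenever he comes to visit. Each time her play is better, but he has no idea how much she has practised in between. *How many visits does he need to work out what she is trying to achieve?*

Inverse Reinforcement Learning (IRL) usually infers a reward from optimal behaviour. In the Learning from a Learner (LfL) setting of Jacq et al. (2019), an *observer* infers it from the progress of a *learner*. Their main theorem inverts one soft policy improvement: two consecutive policies give the reward up to shaping. An observer, however, rarely sees every update. Two of their own experiments keep only one update in five. Once updates are missing, the inversion formula is no longer valid, and the reward must be found from a nonlinear equation that depends on the unknown number of updates.

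Our first contribution concerns dynamics without feedback, which include all finite-horizon problems. There, three checkpoints at unknown times always identify the reward (Theorem 1). Our second and main contribution is that three checkpoints suffice for almost every run under *arbitrary* finite dynamics, deterministic ones included (Theorem 2). The learner need not be close to optimal at any checkpoint. Our third contribution is a two-state example showing that neither "three" nor "almost every" can be improved (Proposition 1).

## 2. Problem setting

The state and action sets $\mathcal S,\mathcal A$ are finite, with $|\mathcal A|\ge2$. The observer knows the transition kernel $P$ and the discount factor $\gamma\in(0,1)$. We measure rewards in units of the entropy weight, so that this weight is $1$. Let $\Pi$ be the set of policies with positive entries.

For $f\in\mathbb R^{\mathcal S\times\mathcal A}$ and $V\in\mathbb R^{\mathcal S}$, write
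$$\pi f(s)=\sum_a\pi(a|s)f(s,a),\qquad PV(s,a)=\sum_xP(x|s,a)V(x),\qquad R_\pi=(I-\gamma\pi P)^{-1}.$$
Covariances $\mathrm{Cov}_\pi$ and divergences $\mathrm{KL}$ are taken over actions, state by state. We write $f\doteq g$ when $f-g$ depends only on the state. The soft value and the soft policy improvement are
$$V_r^\pi=R_\pi\,\pi(r-\ln\pi),\qquad \mathrm{SPI}_r\{\pi\}\propto\exp(r+\gamma PV_r^\pi).$$
Two rewards are *equivalent*, written $r\sim r'$, if they differ by a shaping $f-\gamma Pf$ with $f\in\mathbb R^{\mathcal S}$ (Ng et al., 1999).

A *run* is a pair $(r,\pi_0)\in\mathbb R^{\mathcal S\times\mathcal A}\times\Pi$. It generates the policies $\pi_{k+1}=\mathrm{SPI}_r\{\pi_k\}$, with values $V_k$. The observer receives three exact *checkpoints* $(\pi_i,\pi_j,\pi_n)$ with $0\le i<j<n$, but not their indices. A reward $r'$ *explains* them if
$$\pi_j=\mathrm{SPI}_{r'}^{m}\{\pi_i\}\quad\text{and}\quad\pi_n=\mathrm{SPI}_{r'}^{\ell}\{\pi_j\}\qquad\text{for some }m,\ell\ge1.$$
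Null sets always refer to Lebesgue measure.

## 3. Soft improvements

We use two known facts. First, equivalent rewards have the same operator $\mathrm{SPI}_r$ (Jacq et al., 2019, Theorem 1). Second, every run converges to the unique optimal policy $p$ of its reward, and $r=\ln p+V^*-\gamma PV^*$, where $V^*$ is the optimal soft value (Haarnoja et al., 2018; Geist et al., 2019).

The following is Theorem 2 of Jacq et al. (2019), with a different choice of shaping.

**Lemma 1 (One-step inversion).** *For $\pi,\pi^+\in\Pi$, let*
$$\bar r[\pi,\pi^+](s,a)=\ln\pi^+(a|s)+\mathrm{KL}(\pi\|\pi^+)(s).$$
*Then $\mathrm{SPI}_r\{\pi\}=\pi^+$ if and only if $r\sim\bar r[\pi,\pi^+]$.*

*Proof.* Adding $f-\gamma Pf$ to $r$ adds $f$ to $V_r^\pi$. So each class has exactly one member with $V_r^\pi=0$, that is, with $\pi(r-\ln\pi)=0$. For this member, $\mathrm{SPI}_r\{\pi\}=\pi^+$ means $r\doteq\ln\pi^+$. The two conditions together say that $r=\bar r[\pi,\pi^+]$. □

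In particular, $\bar r[\pi_i,\pi_j]$ is equivalent to the true reward only if $\pi_j=\pi_{i+1}$. For $j\ge i+2$, this forces $\pi_{i+1}$ to be optimal already.

## 4. Recovering rewards from checkpoints

### 4.1. Dynamics without feedback

Write $s\to x$ if $a\mapsto(PR_\pi\mathbf 1_x)(s,a)$ is non-constant for some $\pi\in\Pi$. In words, the action taken at $s$ can affect the discounted number of later visits to $x$. Let $\mathcal I(s)=\{x:s\to x\}$, and call $s$ a *feedback state* if $s\to s$. A finite-horizon problem, with time included in the state and an absorbing final state, has no feedback states.

**Lemma 2 (Influence).** *The relation $\to$ is transitive. Up to an additive constant, $PV_r^\pi(s,\cdot)$ depends only on the restrictions of $r$ and $\pi$ to $\mathcal I(s)$. Consequently, the restriction of a run to $\mathcal I(s)$ evolves autonomously.*

**Theorem 1 (Inversion without feedback).** *If there are no feedback states, any two rewards that explain the same three checkpoints are equivalent.*

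Both statements are proved in Appendix A.

### 4.2. Inverting an unknown number of improvements

Call $P$ *spanning* if there are a state $s_0$ and actions $a_s,b_s$ for $s\ne s_0$ such that the $|\mathcal S|-1$ vectors $P(\cdot|s,a_s)-P(\cdot|s,b_s)$ are linearly independent. Almost every kernel is spanning. Only part (c) below uses this condition.

**Theorem 2 (Inversion from three checkpoints).** *For every $P$ and $\gamma$, there is a set $\mathcal G$ of runs, with null complement, that has the following property. Let $(r,\pi_0)\in\mathcal G$ and $0\le i<j<n$. Then $r'\sim r$ in each of these cases:*

- *(a) $(\pi_i,\pi_j,\pi_n)$ are also checkpoints, at any times $i'<j'<n'$, of a run $(r',\pi_0')\in\mathcal G$;*
- *(b) $i=0$, and $r'$ is any reward that explains $(\pi_i,\pi_j,\pi_n)$;*
- *(c) $P$ is spanning, and $r'$ is any reward that explains $(\pi_i,\pi_j,\pi_n)$.*

Appendix B contains the proof.

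By (a), a single map sends any three checkpoints of almost any run to its reward class, and hence to the optimal policy. Parts (b) and (c) say more: even the excluded rewards offer no competing explanation, so any exact fit is correct.

The proof has three stages. We first show that constant errors in the action preferences of a hidden policy, at a feedback state, cannot be concealed by changing the reward. A lemma of Ax then shows that, if two families of runs share their checkpoints, one reward is a globally analytic function of the other run. Finally, analytic continuation carries the question to a neighbourhood of an optimal policy, where quadratic convergence settles it.

## 5. A two-state world

Let $\mathcal S=\mathcal A=\{1,2\}$, let action $a$ lead to state $a$, and let $\gamma=9/10$. This kernel is spanning.

**Proposition 1 (Sharpness).** *In this environment:*

- *(i) there is a nonempty open set of pairs $(\pi_0,\pi_2)$ for each of which at least five pairwise inequivalent rewards satisfy $\mathrm{SPI}_r^2\{\pi_0\}=\pi_2$;*
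- *(ii) there are two inequivalent rewards whose runs satisfy $(\pi_0,\pi_2,\pi_4)=(\pi_0',\pi_2',\pi_3')$.*

The constructions are in Appendix C.

A null set of pairs (reward class, initial policy) produces only a null set of observations $(\pi_0,\pi_2)$. So by (i), every part of Theorem 2 fails for two checkpoints, even when their times are known. By (ii), Theorem 2 cannot hold for all runs, and Theorem 1 needs its hypothesis.

## 6. Related work

The closest result is the one-step inversion of Jacq et al. (2019). Caliskan et al. (2023) extend it to multi-agent soft policy iteration. Ramponi et al. (2020) recover linear rewards from successive iterates of a gradient learner with unknown learning rates. These methods work from individual updates. We know of no earlier exact identification result across an unknown number of unobserved soft improvements.

Other work observes a stream of actions. Guo et al. (2022) estimate rewards from bandit algorithms, and Petriconi et al. (2026) recover a bandit learner's internal gap estimates. Abdel Sadek et al. (2026) give cumulative error bounds and impossibility results for no-regret and asymptotically Boltzmann learners. Those guarantees are statistical and concern other learner models. For optimal agents, identifiability is characterized by Cao et al. (2021) and Rolland et al. (2022).

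Two of our tools are borrowed. The view of policy iteration as Newton's method is classical (Puterman & Brumelle, 1979), and Aguirregabiria & Mira (2002) showed that the soft update has zero derivative at its fixed point. Lemma 5 is the central step in the proof of Ax's (1971) functional version of Schanuel's conjecture. We derive it from a proposition of Rosenlicht (1976).

## 7. Conclusion

An observer of soft policy iteration needs neither consecutive policies nor a count of the updates. Three checkpoints determine the reward up to shaping for almost every run in every finite environment, and two do not in general. Like the theorem it extends, this is an identification result for exact policies and known dynamics. Efficient algorithms and finite-sample guarantees remain open. So does the question of whether Theorem 2(c) needs the spanning condition.

## Appendix A. Proofs for Section 4.1

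**Proof of Lemma 2.** Suppose that $s\to x$ and $x\to y$. By analyticity, one policy $\pi$ witnesses both relations. Perturbing $\pi(\cdot|x)$ in a zero-sum direction $\delta$ changes $PR_\pi\mathbf 1_y(s,\cdot)$ at the rate
$$\gamma\,PR_\pi\mathbf 1_x(s,\cdot)\sum_c\delta(c)\,PR_\pi\mathbf 1_y(x,c).$$
This is non-constant for a suitable $\delta$, so $s\to y$.

Next, join two pairs $(r,\pi)$ that agree on $\mathcal I(s)$ by a segment. Along it, the derivative of $V_r^\pi$ is $R_\pi$ applied to a vector supported outside $\mathcal I(s)$. The derivative of $PV_r^\pi(s,a)$ is therefore independent of $a$. Autonomy follows because $\mathcal I(x)\subseteq\mathcal I(s)$ for $x\in\mathcal I(s)$. □

**Proof of Theorem 1.** Restart both runs at the first checkpoint, so that $\pi_0=\pi_0'$, $\pi_m=\pi'_{m'}$ and $\pi_n=\pi'_{n'}$. We may assume $m'\le m$. By Lemma 1, we may take $r=\bar r[\pi_0,\pi_1]$ and $r'=\bar r[\pi_0,\pi_1']$.

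We prove $r(s,\cdot)=r'(s,\cdot)$ by induction on $|\mathcal I(s)|$. For $x\in\mathcal I(s)$ we have $\mathcal I(x)\subseteq\mathcal I(s)\setminus\{x\}$, so $r=r'$ on $\mathcal I(s)$. By Lemma 2, the two runs coincide on $\mathcal I(s)$. Moreover, for every $k\ge1$,
$$\ln\pi_k(\cdot|s)-\ln\pi_k'(\cdot|s)=r(s,\cdot)-r'(s,\cdot)+\text{constant}.$$
It suffices to show $\pi_k(\cdot|s)=\pi_k'(\cdot|s)$ for one $k\ge1$. The equality then holds for $k=1$, and the formula for $\bar r$ gives the claim.

If $m=m'$, take $k=m$. If $m'<m$, the common run on $\mathcal I(s)$ has the same value at times $m'$ and $m$. Being autonomous and convergent, it is constant from time $m'$ on. Hence $\pi_k(\cdot|s)$ and $\pi_k'(\cdot|s)$ are both constant for $k>m'$. They agree because $\pi_n=\pi'_{n'}$ and $n,n'>m'$. □

## Appendix B. Proof of Theorem 2

### B.1. Coordinates and local uniqueness

The map $(p,f)\mapsto\ln p+f-\gamma Pf$ is an analytic bijection from $\Pi\times\mathbb R^{\mathcal S}$ onto the rewards. Its derivative is injective, because averaging $\delta\ln p+\delta f-\gamma P\delta f=0$ under $p$ gives $(I-\gamma pP)\delta f=0$. It is therefore a diffeomorphism. We may thus take $r=\ln p$ and describe a run by $\theta=(p,\pi_0)$.

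Identify $\Pi$, through $\pi\mapsto\ln\pi$, with the vector space $L$ of state-action functions modulo state functions. Sums, differences and norms of policies are taken in $L$. Let $W\subseteq L$ be the image of $V\mapsto PV$, and put $\Phi_m(p,\pi)=\mathrm{SPI}_{\ln p}^m\{\pi\}$. These maps are analytic, and $\Phi_1(p,\pi)=p-\gamma PR_\pi\mathrm{KL}(\pi\|p)$. Hence, for $m\ge1$ and locally uniformly,
$$\Phi_m(p,\pi)-p\in W,\qquad|\Phi_m(p,\pi)-p|=O(|\pi-p|^2).\tag{1}$$

We work with the two vector spaces
$$\Theta_Z=\{(p,\pi_0):\pi_0-p\in Z\},\qquad Z\in\{L,W\},$$
and write $\Theta$ for either one. By (1), the map $\Psi_m(p,\pi)=(\Phi_m(p,\pi),\pi)$ sends $\Theta$ into itself, and its derivative at each point $(p_0,p_0)$ is the identity.

**Lemma 3 (Local uniqueness).** *Fix $p_0\in\Pi$ and integers $0<m<n$ and $0<m'<n'$. Suppose that $p,p',\pi$ are close enough to $p_0$, and that*
$$\Phi_m(p,\pi)=\Phi_{m'}(p',\pi),\qquad\Phi_n(p,\pi)=\Phi_{n'}(p',\pi).$$
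*Then $p=p'$.*

*Proof.* If $m=m'$, apply the inverse function theorem to $\Psi_m$. Otherwise we may assume $m<m'$. Let $\mu=\Phi_m(p,\pi)$, $\epsilon=|\mu-p|$ and $\delta=|p-p'|$.

Both runs lead from $\mu$ to the same last checkpoint, so (1) gives $\delta=O(\epsilon^2+(\epsilon+\delta)^2)$. As $\delta$ is small, $\delta=O(\epsilon^2)$. Since $\Phi_m$ is locally Lipschitz, $|\Phi_m(p',\pi)-p'|=O(\epsilon)$. At least one more update under $p'$ leads from $\Phi_m(p',\pi)$ to $\mu$, so $|\mu-p'|=O(\epsilon^2)$. Therefore $\epsilon\le|\mu-p'|+\delta=O(\epsilon^2)$, which forces $\epsilon=\delta=0$. □

### B.2. Errors at hidden times are visible

Fix $i<j<n$ and constant arrays $\xi_i,\dots,\xi_{n-1}\in\mathbb R^{\mathcal S\times\mathcal A}$ with $\xi_i=\xi_j=0$. Given a run $\theta$ and $\rho\in\mathbb R^{\mathcal S\times\mathcal A}$, set $\eta_i=0$. For $i\le k<n$, define $w_k$ and $\eta_{k+1}$ by
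$$\begin{aligned}w_k&=\pi_k(\rho-\xi_k+\gamma Pw_k)+\mathrm{Cov}_{\pi_k}(\eta_k-\xi_k,\ \ln\pi_{k+1}-\ln\pi_k),\\ \eta_{k+1}&=\rho+\gamma Pw_k.\end{aligned}\tag{2}$$
This is the linearized run under a reward change $\rho$ and errors $\xi_k$. We ask whether some $\rho$ satisfies
$$\pi_i\rho=0,\qquad\eta_j\doteq0,\qquad\eta_n\doteq0.\tag{3}$$
The first condition fixes the shaping. The other two say that the checkpoints do not move.

**Lemma 4 (Visibility).** *If (3) is solvable for all $\theta$ in a nonempty open subset of $\Theta$, then $\xi_{i+1}(s,\cdot)$ is constant at every feedback state $s$.*

*Proof.* Since $\xi_j=0$, we may assume $i+1<j$.

*Step 1: a deterministic policy away from $s$.* For a policy $\pi$, let $h$ solve $h(s)=1$ and $h=\gamma\pi Ph$ off $s$. Put $\beta=\gamma Ph(s,\cdot)\in[0,\gamma]^{\mathcal A}$. Then $R_\pi\mathbf 1_s=h/(1-\pi\beta)$, where $\pi\beta$ is the mean at $s$. Since $s\to s$, the vector $\beta$ is non-constant for some $\pi$.

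By Cramer's rule, each difference $\beta_a-\beta_b$ is a fraction with nonvanishing denominator, whose numerator is affine in each $\pi(\cdot|x)$, $x\ne s$. So $\beta$ is non-constant for some deterministic policy $\sigma$ on $\mathcal S\setminus\{s\}$. Fix this $\sigma$, with its $h$ and $\beta$. The pairs $\{a,b\}$ with $\beta_a\ne\beta_b$ form a connected graph on $\mathcal A$. It therefore suffices to prove $\xi_{i+1}(s,a)=\xi_{i+1}(s,b)$ for such a pair.

*Step 2: passage to the boundary.* Write (3) as $A(\theta)\rho=B(\theta)$, with $A$ and $B$ analytic. All minors of $[A\mid B]$ of order $|\mathcal S||\mathcal A|+1$ vanish on an open set, hence on all of $\Theta\supseteq\Theta_W$.

Runs in $\Theta_W$ are parametrized by $p$ and a vector $V_{-1}$, through
$$\pi_k\propto p\,e^{\gamma PV_{k-1}},\qquad V_k=-R_{\pi_k}\mathrm{KL}(\pi_k\|p).$$
In (2), we can replace $\ln\pi_{k+1}-\ln\pi_k$ by $\gamma P(V_k-V_{k-1})$. All coefficients then extend continuously to policies $p$ with zero entries, and the minors still vanish there.

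Take $p=\sigma$ off $s$, with $p(a|s)=q$ and $p(b|s)=1-q$ for some $q\in(0,1)$. Take $V_{-1}=th$. At $t=0$, all $\pi_k$ equal $p$ and the covariances vanish. The homogeneous system then gives $w_k=0$ and $\rho\doteq0$, hence $\rho=0$. So $A$ has full column rank for small $t$. It follows that (3) has a solution, which stays bounded as $t\to0$. All estimates below are for fixed $q$ and $t\to0$.

*Step 3: a scalar recursion.* The divergences vanish off $s$, so $V_k=v_kh$, where $v_{-1}=t$ and
$$\pi_k(\cdot|s)\propto p(\cdot|s)e^{v_{k-1}\beta},\qquad v_k=-\frac{\mathrm{KL}(\pi_k\|p)(s)}{1-\pi_k\beta}.$$
Put $\nu=\mathrm{Var}_p(\beta)>0$ and $\kappa=1-p\beta>0$. For small $t\ne0$, every $v_k$ is nonzero, and $v_k/v_{k-1}^2\to-\nu/(2\kappa)$.

For $x\ne s$, (3) gives $\rho(x,\sigma(x))=0$, and (2) becomes
$$w_k(x)=-\xi_k(x,\sigma(x))+\gamma Pw_k(x,\sigma(x)).$$
Hence $w_k=w_k(s)h+g_k$, where $g_k$ depends on neither $t$ nor $q$, and $g_i=0$. Let $\zeta_k=\gamma Pg_k(s,\cdot)$.

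From now on we work at $s$, with functions on $\{a,b\}$. Each can be written uniquely as $f=f^{(0)}+f^{(1)}(\beta-1)$ with scalar coefficients. Let $d_k=\eta_k^{(1)}$, so that $d_j=d_n=0$. The two lines of (2) give
$$0=\pi_k\big(\eta_{k+1}-w_k(s)-\xi_k\big)+(v_k-v_{k-1})\,\mathrm{Cov}_{\pi_k}(\eta_k-\xi_k,\beta),$$
$$\eta_{k+1}-w_k(s)=\rho+\zeta_k+w_k(s)(\beta-1)=\rho^{(0)}+\zeta_k^{(0)}+d_{k+1}(\beta-1).$$
For bounded $f$, we have $\pi_kf=pf+v_{k-1}\mathrm{Cov}_p(f,\beta)+O(v_k)$. Substituting this, the two covariances that involve $\xi_k$ cancel, and
$$\kappa d_{k+1}=\rho^{(0)}+c_k+\nu v_{k-1}(d_{k+1}-d_k)+O(v_k),\qquad c_k=\zeta_k^{(0)}-p\xi_k.\tag{4}$$
The numbers $c_k$ do not depend on $t$, and $c_i=0$.

*Step 4: comparing orders.* Since $d_n=0$, equation (4) at $k=n-1$ gives $\rho^{(0)}+c_{n-1}=O(v_{n-2})=O(v_{j-1})$. Therefore, for $i\le k<j$,
$$\kappa d_{k+1}=c_k-c_{n-1}+\nu v_{k-1}(d_{k+1}-d_k)+O(v_k).\tag{5}$$
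Suppose that $d_{k+1}=O(v_k)$, which holds for $k=j-1$. Letting $t\to0$ in (5) gives $c_k=c_{n-1}$. Then (5) gives $v_{k-1}d_k=O(v_k)$, so $d_k=O(v_{k-1})$.

By downward induction, $c_k=c_{n-1}$ for all $i\le k<j$. In particular $c_{i+1}=c_i=0$, that is,
$$\zeta_{i+1}^{(0)}=q\,\xi_{i+1}(s,a)+(1-q)\,\xi_{i+1}(s,b).$$
This holds for every $q\in(0,1)$, and the left side does not depend on $q$. So $\xi_{i+1}(s,a)=\xi_{i+1}(s,b)$. □

### B.3. Derivations with prescribed errors

Let $M$ be an open Euclidean ball, and let $F$ be the fraction field of the real analytic functions on $M$. A *derivation* is an $\mathbb R$-linear map $D:F\to F$ that obeys the product rule. It need not obey the chain rule for the exponential. For analytic $g$, define its *defect*
$$\xi_D(g)=Dg-e^{-g}D(e^g).$$
The defect is additive in $g$, hence $\mathbb Q$-linear, and it vanishes on constants. Any $F$-linear combination of partial derivatives has zero defect.

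**Lemma 5 (Ax).** *If the analytic functions $g_1,\dots,g_N$ are $\mathbb Q$-linearly independent modulo constants, then some derivation gives them any prescribed real defects.*

*Proof.* Derivations correspond to $F$-linear forms on the space $\Omega_{F/\mathbb R}$ of Kähler differentials. So it suffices to show that the elements $\omega_l=dg_l-e^{-g_l}d(e^{g_l})$ are linearly independent over $F$.

Each partial derivative $\partial$ acts on $\Omega_{F/\mathbb R}$ by $f\,dg\mapsto(\partial f)\,dg+f\,d(\partial g)$, and this action annihilates each $\omega_l$. Suppose there is a relation $\sum c_l\omega_l=0$, and take a shortest one with some $c_l=1$. The relations $\sum(\partial c_l)\omega_l=0$ are shorter, so all $c_l$ are real constants.

Write $c_l=\sum_mn_{lm}b_m$, with integers $n_{lm}$ and $\mathbb Q$-independent reals $b_m$. With $u_m=\exp\sum_ln_{lm}g_l$, the relation becomes
$$\sum_mb_m\frac{du_m}{u_m}=d\Big(\sum_lc_lg_l\Big).$$
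We now use Proposition 4 of Rosenlicht (1976). It states that, for fields $k\subset K$ of characteristic zero and $\mathbb Q$-independent $b_m\in k$, a relation $\sum b_m\,du_m/u_m+dv=0$ in $\Omega_{K/k}$ forces $v$ and all $u_m$ to be algebraic over $k$. An analytic function on $M$ that is algebraic over $\mathbb R$ is constant. Hence all $n_{lm}$ vanish, a contradiction. □

### B.4. Families of runs that share checkpoints

For $\tau=(i,j,n)$, let $C_\tau(\theta)=(\pi_i,\pi_j,\pi_n)$.

**Lemma 6 (Rigidity).** *Let $\theta,\theta':M\to\Theta$ be analytic submersions with $C_\tau\circ\theta=C_{\tau'}\circ\theta'$. Then $p=p'$ on $M$.*

*Proof.* We regard all quantities of the two runs as functions on $M$. Such a function *extends* if it equals $\psi\circ\theta'$ for some $\psi$ that is analytic on all of $\Theta$. Let $X'$ be the space spanned over $\mathbb Q$ by the real constants and the entries of $\ln p',\ln\pi_0',\dots,\ln\pi'_{n'}$. Every element of $X'$ extends.

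*Step 1: at a feedback state $s$, every difference $g=\ln\pi_{i+1}(a|s)-\ln\pi_{i+1}(b|s)$ lies in $X'$.* Suppose that $g\notin X'$. Lemma 5 gives a derivation $D$ with $\xi_D=0$ on $X'$ and $\xi_D(g)=1$. Since $\theta'$ is a submersion, we can subtract an $F$-linear combination of partial derivatives so that $D$ annihilates the linear coordinates of $\theta'$. This leaves the defects unchanged.

We claim that $D$ annihilates the primed run up to time $n'$. Suppose that a policy $\pi$ has $D\ln\pi\doteq0$ and $\xi_D(\ln\pi)=0$. Then $D\pi=\pi\cdot D\ln\pi$ entrywise, and $\sum_aD\pi(a|x)=0$ forces $D\ln\pi=D\pi=0$. This applies to $p'$ and $\pi_0'$. Once it applies to $\pi_k'$, we get $DV_k'=0$, because $V_k'$ is rational in $\pi_k'$, $\ln\pi_k'$ and $\ln p'$. Thus $D\ln\pi'_{k+1}\doteq0$, and the claim follows by induction.

For the unprimed run, set
$$\rho=D\ln p,\qquad\eta_k=D\ln\pi_k,\qquad w_k=DV_k,\qquad\xi_k=\xi_D(\ln\pi_k).$$
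We may assume that all $\xi_k$ with $k\le n$ are real constants. Indeed, when applying Lemma 5, we complete $g$ and a basis of $X'$ modulo constants to an independent family that also spans the entries of these $\ln\pi_k$, and we prescribe defect $0$ for the added members.

The checkpoints are shared, so $\eta_k=\xi_k=0$ for $k=i,j,n$. Entrywise, $D\pi_k=\pi_k\cdot(\eta_k-\xi_k)$, which implies $\pi_k\eta_k=\pi_k\xi_k$. Now apply $D$ to
$$V_k=\pi_k(\ln p-\ln\pi_k+\gamma PV_k),\qquad\ln\pi_{k+1}\doteq\ln p+\gamma PV_k.$$
This gives (2), except that its second line holds only up to a state function, which affects no covariance. Replace $\rho$ by $\rho-w_i+\gamma Pw_i$ and each $w_k$ by $w_k-w_i$. The equations are preserved, and now $\pi_i\rho=0$.

Thus (3) is solvable wherever the finitely many denominators involved are nonzero. Since $\theta$ is an open map, Lemma 4 applies and gives $\xi_D(g)=0$. This contradicts $\xi_D(g)=1$.

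*Step 2: the reward $r=\bar r[\pi_i,\pi_{i+1}]$ extends.* The checkpoints extend, since they belong to the primed run. By Step 1, $\pi_{i+1}(\cdot|s)$ extends at each feedback state, and hence so does $r(s,\cdot)$.

Treat the other states in increasing order of $|\mathcal I(s)|$. When we reach $s$, the restriction of $r$ to $\mathcal I(s)$ already extends. Consider the run from $\pi_i$ whose reward is $r$ on $\mathcal I(s)$ and zero elsewhere, and let $\tilde V_k$, $k\ge i$, be its values. They extend. By Lemma 2, up to an additive constant,
$$\ln\pi_{i+1}(\cdot|s)=\ln\pi_j(\cdot|s)+\gamma P(\tilde V_i-\tilde V_{j-1})(s,\cdot).$$
So $\pi_{i+1}(\cdot|s)$ and $r(s,\cdot)$ extend.

*Step 3: continuation.* Write $r=\hat r(\theta')$ with $\hat r$ analytic on $\Theta$, and let $\theta'$ now range over $\Theta$. The identities
$$\mathrm{SPI}_{\hat r(\theta')}^{\,j-i}\{\pi'_{i'}\}=\pi'_{j'},\qquad\mathrm{SPI}_{\hat r(\theta')}^{\,n-i}\{\pi'_{i'}\}=\pi'_{n'}$$
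hold on a nonempty open set, hence everywhere.

At $\theta'=(p_0,p_0)$, they say that $p_0$ is periodic under $\mathrm{SPI}_{\hat r(\theta')}$. So $p_0$ is the optimal policy of $\hat r(\theta')$. The optimal policy is continuous in the reward, so Lemma 3 gives $\hat r(\theta')\sim\ln p'$ for all $\theta'$ near $(p_0,p_0)$. The shapings form a linear subspace, so by analyticity this equivalence holds on all of $\Theta$. On $M$, it reads $\ln p\sim\ln p'$, that is, $p=p'$. □

### B.5. Removing a null set

We use the fact that a nonzero analytic function on a connected open set has a null zero set.

**Part (a).** For each $\tau$, discard the null set on which the derivative of $C_\tau$ has less than its maximal rank. By the constant rank theorem, the rest of $\Theta$ is covered by countably many open sets $U$, each of which $C_\tau$ maps submersively onto an embedded analytic submanifold $Y_{\tau,U}\subset\Pi^3$.

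For each ordered pair $(\tau,U),(\tau',U')$, also discard the points of $U\cap C_\tau^{-1}(Y_{\tau',U'})$ that are not interior to this set. On a small ball around such a point, the set is cut out by analytic equations that do not all vanish identically. So the discarded points form a null set. Let $G_Z\subseteq\Theta_Z$ be what remains after these countably many removals.

Suppose that $\theta,\theta'\in G_Z$ and $C_\tau(\theta)=C_{\tau'}(\theta')=o$. Choose patches $U\ni\theta$ and $U'\ni\theta'$. A neighbourhood of $\theta$ is mapped into $Y_{\tau',U'}$, and a neighbourhood of $\theta'$ into $Y_{\tau,U}$. Submersions are open, so the two submanifolds coincide near $o$.

Near $(\theta,\theta')$, the equation $C_\tau=C_{\tau'}$ therefore defines the fibre product of two submersions onto the same manifold. This is an analytic manifold, and both of its projections to $\Theta$ are submersions. Lemma 6, applied on a coordinate ball around $(\theta,\theta')$, gives $p=p'$. For $Z=L$, this proves (a) for every subset of $G_L$.

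**Part (b).** Each $\Psi_m$ is analytic and has nonzero Jacobian somewhere. So images and preimages of null sets under $\Psi_m$ are null, and
$$G_Z^+=G_Z\setminus\bigcup_{m,m'\ge1}\Psi_m^{-1}\big(\Psi_{m'}(\Theta_Z\setminus G_Z)\big)$$
has null complement in $\Theta_Z$.

Let $(p,\pi_0)\in G_Z^+$, and let $\ln p'$ explain $(\pi_0,\pi_m,\pi_n)$. Then $\Psi_{m'}(p',\pi_0)=\Psi_m(p,\pi_0)$ for some $m'\ge1$. By (1), $p'-p\in W$, so $(p',\pi_0)\in\Theta_Z$. The definition of $G_Z^+$ forces $(p',\pi_0)\in G_Z$. Hence $p'=p$ by the argument for (a). For $Z=L$, this proves (b).

**Part (c).** Let $P$ be spanning, with difference vectors $\delta_s$, $s\ne s_0$. These span the zero-sum vectors, so $V\mapsto\gamma PV$ identifies $\mathbb R^{\mathcal S}/\mathbb R\mathbf 1$ with $W$. Let $T(p,\pi)=(p,\Phi_1(p,\pi))$. We claim that $T:\Theta_W\to\Theta_W$ has an invertible derivative somewhere.

For fixed $p$ and $\pi\propto pe^{\gamma PV}$, this map is $V\mapsto V^\pi_{\ln p}$ modulo constants. Its derivative is
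$$\dot V\mapsto\gamma^2R_\pi\,\mathrm{Cov}_\pi(P\dot V,PJ),\qquad J=V_{\ln p}^\pi-V.$$
Every pair $(\pi,J)$, with $J$ taken modulo constants, occurs: apply Lemma 1 to $\pi$ and $\pi^+\propto\pi e^{\gamma PJ}$. The map $R_\pi$ is invertible modulo constants. The determinant of $\dot V\mapsto\mathrm{Cov}_\pi(P\dot V,PJ)$ modulo constants is polynomial in $(\pi,J)$, so we may test it at a policy with zero entries.

Take $\pi$ deterministic at $s_0$ and uniform on $\{a_s,b_s\}$ elsewhere. Take $J$ with $\delta_s\cdot J\ne0$ for all $s\ne s_0$. The covariance is $0$ at $s_0$ and $\frac14(\delta_s\cdot\dot V)(\delta_s\cdot J)$ elsewhere. It is constant only if $\dot V$ is constant, which proves the claim.

So $T:\Theta_L\to\Theta_W$ and its restriction to $\Theta_W$ are both submersions almost everywhere, and both pull null sets back to null sets. Put
$$\mathcal G=G_L^+\cap\bigcap_{i\ge1}T^{-i}(G_W^+).$$
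Its complement is null. For a run in $\mathcal G$ and $i\ge1$, we have $(p,\pi_i)\in G_W^+$. The argument for (b) with $Z=W$ then proves (c). The case $i=0$ is (b) itself.

If $P$ is not spanning, take $\mathcal G=G_L^+$. □

## Appendix C. Proof of Proposition 1

Let $\mu$ be the policy that switches state with probability $9/10$, and let $\mu_z(a|s)\propto\mu(a|s)e^{z\mathbf 1[a=1]}$. The rewards $r_u=\ln\mu+u\mathbf 1[s=1]$ are pairwise inequivalent, because an action-independent shaping must be constant in this environment. Subtracting the two evaluation equations shows that $\mathrm{SPI}_{r_u}\{\pi\}=\mu_z$, where
$$z=\frac{u-\Delta(\pi)}{\varepsilon(\pi)},\qquad\varepsilon(\pi)=\tfrac{10}9-\pi(1|1)+\pi(1|2),\qquad\Delta(\pi)=\mathrm{KL}(\pi\|\mu)(1)-\mathrm{KL}(\pi\|\mu)(2).$$
Put $H(z)=\Delta(\mu_z)$. Two updates lead from $\pi_0$ to $\mu$ exactly when, for some $z$,
$$u=H(z)=\Delta(\pi_0)+\varepsilon(\pi_0)z.\tag{6}$$
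Policies with the same switching probability at both states have $\Delta=0$, and they realize every $\varepsilon\in(1/9,19/9)$.

The function $H$ is odd. Its derivative is $H'(z)=z(\nu_1(z)-\nu_2(z))$, where $\nu_s(z)=\mu_z(1|s)\mu_z(2|s)$. The log-odds of action $1$ at the two states are $z-\ln9$ and $z+\ln9$, so $\nu_1>\nu_2$ for $z>0$. Thus $H$ increases from $0$ to $\ln9$ on $(0,\infty)$. Also $H(z)\le z$ there, $H'(0)=0$, and
$$H(\ln81)\ge\tfrac45\ln9-\ln\tfrac{10}9>\tfrac13\ln81.\tag{7}$$

**Part (i).** Take $\Delta(\pi_0)=0$ and $\varepsilon(\pi_0)=1/3$. The odd function $H(z)-z/3$ is negative for small $z>0$, positive at $\ln81$, and negative for large $z$. So it alternates in sign at six points. These signs persist under small changes of $\pi_0$ and $\mu$, with $r_u$, $\Delta$ and $H$ redefined accordingly. Equation (6) then has at least five roots, which give five distinct values of $u$.

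**Part (ii).** Let $\lambda(z)=\varepsilon(\mu_z)$, so that $1<\lambda(z)<2$. Since $\lambda'=\nu_2-\nu_1$, the function $\lambda$ decreases on $(0,\infty)$, and $H(z)=\int_0^z\lambda-z\lambda(z)$.

For $u>0$, the run of $r_u$ from $\mu$ visits $\mu_{z_1}$ and then $\mu_{z_2}$, where
$$z_1=\frac u{\lambda(0)},\qquad z_2=\frac{u-H(z_1)}{\lambda(z_1)}=z_1+\frac{u-\int_0^{z_1}\lambda}{\lambda(z_1)}.$$
Thus $z_1<z_2<u$. The continuous function $\chi(u)=\lambda(0)z_2$ satisfies $u<\chi(u)<2u$. Starting from $\mu$, one update under $r_{\chi(u)}$ gives the same policy as two updates under $r_u$.

Define $E(u)=u/H^{-1}(u)$ for $0<u<\ln9$, and $E(u)=0$ for $u\ge\ln9$. This function is continuous, is at most $1$, and tends to $0$ as $u\to0$. It attains its maximum at some $u_*$, and $E(u_*)>1/3$ by (7).

Choose $u_0\in(u_*/2,u_*)$ with $\chi(u_0)=u_*$. The difference $E(u)-E(\chi(u))$ is nonpositive at $u_0$ and nonnegative at $u_*$. So it vanishes at some $u\in[u_0,u_*]$. At this point,
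$$1\ge E(u)\ge\frac{u_*/2}{H^{-1}(u_*)}>\frac16.$$
We can therefore choose $\pi_0$ with $\Delta(\pi_0)=0$ and $\varepsilon(\pi_0)=E(u)=E(\chi(u))$.

By (6), the runs of $r_u$ and $r_{\chi(u)}$ from $\pi_0$ both reach $\mu$ at time $2$. The first run at time $4$ then equals the second at time $3$. The two rewards are inequivalent because $\chi(u)\ne u$. □
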